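# Root selection and iterative weighted quasi-likelihood estimation in varying-coefficient models with a pole in the mean

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the varying-coefficient model with reciprocal link and quadratic variance function when the linear predictor changes sign inside the support of the covariates. The covariates have a smooth, positive, light-tailed density, and the multiplicative errors have a bounded density and four moments. With $p\ge2$ coefficient functions and local polynomials of degree $m$, the local quasi-score has many roots. We show that it carries enough information to select a consistent one if and only if $p\le m+1$. For $p\ge m+2$, every estimator that uses the responses only through the local quasi-score is inconsistent at almost every level of the coefficient functions, even if their shape is analytic and known. Iterative weighted quasi-likelihood started at the observed responses is nevertheless consistent for every $p$, given an undersmoothing bandwidth and a number of steps that grows, but not too fast. For local linear fits with $h\asymp n^{-1/3}$, it estimates the ratios of the coefficients at rate $n^{-2/3}$ up to logarithms. This accuracy comes from the first step.

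**Keywords** Generalized varying-coefficient models · Local quasi-likelihood · Multiple roots · Reciprocal link · Starting values

**Mathematics Subject Classification** Primary 62G08; Secondary 62G20, 62J12

## 1 Introduction

The quasi-likelihood of Wedderburn (1974) allows a generalized linear model to be fitted from its mean and variance functions alone. In a generalized varying-coefficient model these take the form

$$g\{E(Y\mid X,U)\}=X^Tb(U),\qquad \operatorname{Var}(Y\mid X,U)=\sigma^2V\{E(Y\mid X,U)\},$$

where $b=(b_1,\dots,b_p)^T$ is an unknown smooth function. Local polynomial estimation in such models, and in their univariate version, was developed by Fan and Chen (1999) and Cai et al. (2000). Under concavity and finite information, they showed that one Newton step from a good initial value is asymptotically as accurate as the fully iterated estimator. The initial value then leaves no trace in the limit.

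Zhao et al. (2016) proposed a nonparametric iterative weighted quasi-likelihood (NIWQL) method, which solves the same local equations starting from the fitted means $\mu_i^{(0)}=Y_i$. They reported that it outperforms the local quasi-likelihood estimator. Since the equations are the same, this raises a question. *Can the starting value carry information that the quasi-likelihood itself does not contain?*

We answer the question for the mean and variance functions of their simulation study. After an affine change of the coefficients, the model is

$$Y=\frac{\varepsilon}{X^Tb(U)},\qquad E(\varepsilon\mid X,U)=1,\qquad \operatorname{Var}(\varepsilon\mid X,U)=\sigma^2, \tag{1}$$

with $X=(1,X_2,\dots,X_p)^T$ and $p\ge2$. Their covariates are Gaussian, so the denominator passes through zero. Hence $E|Y|$ and the quasi-information are infinite, and none of the theory above applies.

Under the conditions of Sect. 3, the answer is yes. If $p\ge m+2$, where $m$ is the degree of the local polynomial, no rule based on the design and the local quasi-score is consistent throughout the model. This threshold is exact. With undersmoothing and a suitable number of steps, NIWQL is consistent on both sides of the threshold. Its first step locates the pole, and the later steps essentially only correct a scale factor.

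Multiple roots of estimating equations are surveyed by Small et al. (2000), and selection rules were proposed by Li (1993) and Heyde and Morton (1998). The closest negative result known to us is that of Kraft and Le Cam (1956), where the likelihood equation has a consistent root but the global maximizer is inconsistent. That is the failure of one rule. A true likelihood function is sufficient, so it cannot lose information present in the data. Our result concerns all rules based on the quasi-score, in a model whose mean and variance are correctly specified, and we know of no earlier result of this kind. Fast rates at singularities are a familiar phenomenon (Ibragimov and Has'minskii 1981), and our count of the roots is an instance of a theorem of Varchenko (1995).

Section 2 describes the estimators, and Sect. 3 states the asymptotic results. Section 4 applies them to the simulation model of Zhao et al. (2016). Section 5 discusses their scope. All proofs are in the Appendix.

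## 2 The estimation process

### 2.1 Local weighted quasi-likelihood

Let $(U_i,X_i,Y_i)$, $i\le n$, be a random sample from (1) with $U$ scalar, and write $\mathcal D=(U_i,X_i)_{i\le n}$ for the design. Fix a point $u_0$, a kernel $K$ and a bandwidth $h$. Put

$$v_i=(U_i-u_0)/h,\qquad w_i=K(v_i)\Big/\sum_jK(v_j),\qquad N=nh.$$

From now on, $i$ runs over the $n_0$ observations with $|v_i|<1$. For an array $A=(A_i)$, let $\langle A\rangle=\sum_iw_iA_i$ and $\|A\|=\langle A^2\rangle^{1/2}$. Scalar functions of $v$ are identified with their values at the $v_i$.

For a function $\beta$ on $[-1,1]$, $|\beta|$ is its supremum norm. If $\beta$ takes values in $\mathbb R^p$, we write

$$[\beta]_i=X_i^T\beta(v_i),\qquad T(\beta)=\langle Y[\beta]\rangle .$$

Let $\mathcal P$ be the space of $\mathbb R^p$-valued polynomials of degree at most $m$. Its dimension is $q=p(m+1)$. A fitted $\beta\in\mathcal P$ estimates $b(u_0)$ by $\beta(0)$.

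For $g(\mu)=1/\mu$ and $V(\mu)=\mu^2$, the local quasi-score equation is

$$\big\langle[\delta]/[\beta]\big\rangle-T(\delta)=0\quad\text{for all }\delta\in\mathcal P. \tag{2}$$

Its left side is the derivative of the local quasi-likelihood

$$Q(\beta)=\big\langle\log|[\beta]|\big\rangle-T(\beta).$$

We call the hyperplanes $\{\beta:[\beta]_i=0\}$ *walls*, and the components of their complement *chambers*.

The responses enter (2) only through the $(m+1)\times p$ matrix $\mathbf T$ with rows $T_k^T=\langle v^kYX^T\rangle$, $0\le k\le m$. An estimator is called **score-based** if it is a measurable function of $(\mathcal D,\mathbf T)$.

The root with the largest value of $Q$ is score-based, as is any root chosen by comparing derivatives of $Q$. So is the result of any number of scoring steps, with or without a ridge term or a line search on $Q$, from a score-based initial value. Such initial values include fixed ones and those computed from the local least squares fit with the same weights and degree.

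### 2.2 The NIWQL iteration

Given current means $\mu_i$, the method regresses the working response $2/\mu_i-Y_i/\mu_i^2$ on the local design with weights $w_i\mu_i^2$. No ridge term is used here. From $\mu_i^{(0)}=Y_i$ it produces

$$\beta^{(1)}=\arg\min_{\beta\in\mathcal P}\|Y[\beta]-1\|, \tag{3}$$

which is a local version of the linearized rational fit of Levy (1959). With $H_\beta(\gamma,\delta)=\langle[\gamma][\delta]/[\beta]^2\rangle$, the later iterates are defined by

$$H_{\beta^{(t)}}\big(2\beta^{(t)}-\beta^{(t+1)},\delta\big)=T(\delta)\quad\text{for all }\delta\in\mathcal P. \tag{4}$$

The steps (4) depend on the responses only through $\mathbf T$. Step (3) also uses the $Y_i^2$.

## 3 Asymptotic theory

We use the following conditions.

**C1.** $K$ is bounded, continuous and positive on $(-1,1)$, and zero elsewhere.

**C2.** $(U,X_2,\dots,X_p)$ has a density $f(u,x)$. For $u$ near $u_0$ it is positive and continuously differentiable, and $f+|\nabla_xf|\le Ce^{-c|x|}$.

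**C3.** In addition to (1), the conditional density and the conditional fourth moment of $\varepsilon$ given $(U,X)$ are bounded by a constant. The law of $(U,X,\varepsilon)$ does not depend on $b$.

**C4.** $b$ has $m+1$ continuous derivatives near $u_0$, and $b_p(u_0)\ne0$.

**C5.** $h\asymp n^{-\alpha}$ for some $0<\alpha<1$.

Up to relabelling, the last part of C4 says that some coefficient other than the intercept is nonzero at $u_0$.

**Proposition 1** *Under C1–C5, almost surely on $\{n_0\ge q\}$, equation (2) has exactly $\binom{n_0-1}{q-1}$ roots. They are strict local maxima of $Q$ and lie in distinct chambers, and $\sup Q=\infty$. Every NIWQL iterate is well defined and lies off the walls.*

The first theorem determines when the quasi-score suffices for consistent estimation. Let $\theta_n=(\langle v^k\rangle)_{0\le k\le m}$.

**Theorem 1** *Assume C1–C3 and C5.*

*(a) Let $p\le m+1$ and assume C4. The least squares solution $\tilde b$ of $\mathbf Ta=\theta_n$ is score-based and satisfies $\tilde b-b(u_0)=O_p(N^{-1/2}+h)$.*

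*(b) Let $p\ge m+2$. Fix a function $\gamma$ that is real analytic near $u_0$ with $\gamma(u_0)=0$, and consider the models $b(\cdot)=a+\gamma(\cdot)$, $a\in\mathbb R^p$, $a_p\ne0$. For every sequence of score-based estimators $\hat a_n$, the set*

$$\{a:\ \hat a_n\to a\text{ in probability under }a\}$$

*has Lebesgue measure zero. The estimators may depend on $\gamma$ and on the law of $(U,X,\varepsilon)$. The same conclusion holds for estimation of the ratios $a/a_p$.*

The reason for the threshold is that the few observations nearest the pole leave noise of order one in $\mathbf T$. The noise cancels only in the $m+1$ relations $\mathbf Tb(u_0)\approx\theta_n$, and there are $p$ unknowns.

We turn to the start at the responses. Let $b_h(v)=b(u_0+hv)$, and let $\beta^*\in\mathcal P$ be its Taylor polynomial at zero. Then $\beta^*(0)=b(u_0)$ and $|\beta^*-b_h|=O(h^{m+1})$. Write $R(\beta)=\beta/\beta_p$ for the vector of coefficient ratios.

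**Theorem 2** *Assume C1–C5 with $\alpha>1/(2m+3)$, and put $\Delta_n=N^{-1/2}+N^{1/2}h^{m+1}$. The first iterate (3) satisfies*

$$\Big|\beta^{(1)}-\frac{\beta^*}{1+\sigma^2}\Big|=O_p(\Delta_n),\qquad |R(\beta^{(1)})-R(\beta^*)|=O_p(N^{-1}+h^{m+1}).$$

Thus the first iterate has the wrong scale but very accurate ratios. The next theorem describes what scoring does to such an initial value, however it was obtained.

**Theorem 3** *Assume C1–C5. Let $\Delta_n\ge N^{-1/2}+h^{m+1}$ be any deterministic sequence with $\zeta_n=\Delta_n\log^3n\to0$. Let $\beta^{(1)}$ be any random element of $\mathcal P$, off the walls, such that $|\beta^{(1)}-\kappa_1\beta^*|=O_p(\Delta_n)$ for a constant $\kappa_1\in(0,1]$. Put $\kappa_t=1-(1-\kappa_1)^{2^{t-1}}$, and let $t_n\zeta_n\to0$. There is a constant $C$ for which the following hold with probability tending to one.*

*(a) For all $t\le t_n$ at which the iteration (4) is defined,*

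$$|\beta^{(t)}-\kappa_t\beta^*|\le Ct\zeta_n,\qquad |R(\beta^{(t)})-R(\beta^{(1)})|\le Ct\zeta_n\sqrt{\log n/N}.$$

*(b) The chamber of $\beta^{(1)}$ contains a root $\hat\beta$ of (2), and*

$$|\hat\beta-\beta^*|\le C\zeta_n,\qquad |R(\hat\beta)-R(\beta^{(1)})|\le C\log n/N.$$

When $t$ is also at most a power of $\log n$, the change in the ratios in (a) is $o(\Delta_n)$. An initial error of exact order $\Delta_n$ in the ratios is therefore unchanged to first order. In the regular one-step theory, by contrast, the initial error disappears.

**Corollary 1** *Assume C1–C5.*

*(a) Let $\alpha>1/(2m+3)$, with $\Delta_n$ as in Theorem 2. For every $p\ge2$, the NIWQL estimator $\beta^{(t_n)}(0)$ is consistent whenever $t_n\to\infty$ and $t_n\Delta_n\log^3n\to0$. If $\hat b$ is the value at zero either of the iterate with $t=\lceil2\log_2\log n\rceil$ or of the root in the chamber of (3), then*

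$$\hat b-b(u_0)=O_p(\Delta_n\log^4n),\qquad \frac{\hat b}{\hat b_p}-\frac{b(u_0)}{b_p(u_0)}=O_p\{(N^{-1}+h^{m+1})\log^4n\}.$$

*(b) A score-based rule that selects a consistent root of (2) for every $b$ satisfying C4 exists if and only if $p\le m+1$.*

For $h\asymp n^{-1/(m+2)}$, the ratios in (a) converge at rate $n^{-(m+1)/(m+2)}$ up to logarithms. The usual rate in regular models is $n^{-(m+1)/(2m+3)}$.

## 4 The simulation model revisited

Model (18) of Zhao et al. (2016) has $U$ uniform on $(0,1)$, two correlated normal covariates, and variance proportional to the squared mean. After the covariates are reordered, it has the form (1) with

$$b(u)=\tfrac13\big(1+2e^{2u-1},\ 2\sin^2(2\pi u),\ 16u(1-u)\big)^T.$$

Because there is an intercept, this affine change of the link does not alter the fitted means in the iteration of Sect. 2.2. The function $b$ is analytic, and C1, C2 and C4 hold at every $u_0\in(0,1)$ for their Epanechnikov kernel. Condition C3 allows, for example, normal errors or Student errors with five or more degrees of freedom.

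They use local linear fits, so $p=3=m+2$. This is the first case in which score-based estimation fails. With their values $n=200$ and $h=0.1326$, an interior window contains about 53 observations. For $n_0=53$, equation (2) has $\binom{52}{5}=2{,}598{,}960$ roots.

By Theorem 1, any score-based choice among the roots is inconsistent for almost every constant shift of $b$. By Corollary 1, NIWQL with $h\asymp n^{-1/3}$ and $\lceil2\log_2\log n\rceil$ steps estimates $b(u_0)$ at rate $n^{-1/3}$ and its ratios at rate $n^{-2/3}$, up to logarithms. Two methods that use the same equation can therefore have entirely different asymptotic behaviour in this model. We do not claim that this accounts for the particular finite-sample numbers they report.

## 5 Concluding remarks

In model (1) with $p\ge m+2$, a correctly specified local quasi-likelihood discards information that is needed for consistency. Starting the iteration at the responses retains it.

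Theorem 1(b) concerns the quasi-score at one point and one bandwidth. It does not restrict rules that inspect individual residuals or combine several windows. Its exceptional null set cannot be removed, since a constant estimator is consistent at one value. The positive results for NIWQL require undersmoothing, and we have not shown that the rates are optimal. They cover the stopped iteration and the root in the initial chamber, which solves a concave maximization problem. Whether the undamped iteration converges as $t\to\infty$ for fixed $n$ remains open.

## Appendix

The positive constants $c,C$ do not depend on $n$ or $t$, and "w.h.p." means with probability tending to one. The standard basis of $\mathbb R^p$ is $e_1,\dots,e_p$. Put $a=b(u_0)$ and $\eta=[b_h]$, so that $Y=\varepsilon/\eta$.

By the law of large numbers, $N^{-1}\sum K(v_i)$ tends in probability to a positive constant. Hence w.h.p. $w_i\le C/N$ for all $i$, and $w_i\ge c/N$ when $|v_i|\le1/2$.

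We use two published results.

**(F1)** (Rudelson and Vershynin 2015, Theorem 1.1.) If a random vector has independent coordinates with densities bounded by $B$, its orthogonal projection on a $k$-dimensional subspace has density at most $(CB)^k$. Consequently, its image under a matrix $A$ with $k$ independent rows has density at most $(CB)^k\det(AA^T)^{-1/2}$.

**(F2)** (Relative Vapnik–Chervonenkis inequalities; see Boucheron et al. 2005, Theorem 5.1.) For a class of sets of finite VC dimension, with probability at least $1-1/n$ the number $\#S$ of sample points in every set $S$ of the class satisfies

$$\tfrac12nP(S)-C\log n\le\#S\le2nP(S)+C\log n.$$

Here $C$ depends only on the VC dimension. Sets defined by a bounded number of polynomial inequalities of bounded degree form such a class.

### Proof of Proposition 1

For $\delta\ne0$, the polynomial $x^T\delta(v)$ vanishes only on a null set. So any $q$ of the functionals $[\,\cdot\,]_i$ are almost surely linearly independent. Given $\mathcal D$, the functional $T$ on $\mathcal P$ has a density, so this remains true when $T$ is added to the list.

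The function $Q$ is strictly concave on each chamber. If a chamber contains a root, then (2) shows that $T>0$ on its closure minus the origin. Conversely, if $T$ is positive there, then $Q\to-\infty$ at the walls and at infinity, and a root exists.

The chambers with this property correspond exactly to the bounded regions that the walls cut out of $\{T=1\}$. For $n_0$ hyperplanes in general position in dimension $q-1$, there are $\binom{n_0-1}{q-1}$ bounded regions (Buck 1943). Also, $Q\to\infty$ along any ray off the walls on which $T<0$.

Finally, fix $\mathcal D$ and a $\beta$ off the walls. At the response vector $Y=1/[\beta]$, all iterates equal $\beta$. By induction, each $[\beta^{(t)}]_i$ is a rational function of the responses that is not identically zero. It is therefore almost surely defined and nonzero. ∎

### Four lemmas

**Lemma 1** *We have $\langle Y^2|X|^2\rangle=O_p(N)$ and $\langle|Y||X|\rangle=O_p(\log n)$. For deterministic functions $\psi_n$ with $|\psi_n|\le C$, we have $T(\psi_n)=O_p(1)$.*

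*Proof* Substituting $\eta$ for $x_p$ and using C2 gives, for $F\ge0$,

$$E\{1(|v|<1)|X|^2F(\eta)\}\le Ch\int F,\qquad E\{1(|v|<1)|X|^2\}\le Ch.$$

Fix $\tau\in(0,1)$. Outside an event of probability $C\tau$, all $|\eta_i|$ exceed $\tau/N$. We may therefore restrict each sum to such terms, and we may replace $w_i$ by $K(v_i)/N$. The first two sums then have means at most $CN/\tau$ and $C\log(N/\tau)$.

The third sum has variance at most $C/\tau$ and mean $\int_{|y|>\tau/N}G(y)y^{-1}dy$, where

$$G(y)=\int K(v)\,x^T\psi_n(v)\,\frac{f(u_0+hv,x)}{|b_p(u_0+hv)|}\,dv\,dx_2\cdots dx_{p-1}$$

and $x_p$ is determined by $x^Tb_h(v)=y$. By C2, $|G'|\le C$ and $\int|G|\le C$. Pairing $y$ with $-y$ for $|y|<1$ shows that the mean is bounded. ∎

**Lemma 2** *Let deterministic functions $\psi_{1,n},\dots,\psi_{k,n}$ converge uniformly to polynomials $\psi_1,\dots,\psi_k$. Suppose no nontrivial linear combination of the limits has the form $s(v)a$ with $s$ scalar, the case $s=0$ included. Then the matrix*

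$$\Sigma=\Big(\sum_iw_i^2\,[\psi_{j,n}]_i[\psi_{l,n}]_i/\eta_i^2\Big)_{j,l\le k} \tag{5}$$

*satisfies $1/\lambda_{\min}(\Sigma)=O_p(1)$.*

*Proof* Select the observations with $|v|\le1/2$, $|X_j|\le1$ for $j<p$, and $|\eta|\le B/N$. Their number is binomial with mean at least $cB$. For large $B$, there are at least $k$ of them with probability as close to one as we wish.

Condition on the selected indices and keep the first $k$. Their coordinates $(v,X_2,\dots,X_{p-1})$ are independent and have uniformly bounded densities on a fixed box. On these observations $X^Ta=o(1)$ uniformly, so

$$[\psi_{j,n}]=X^T\{\psi_j(v)-e_p^T\psi_j(v)\,a/a_p\}+o(1).$$

The main terms are $k$ polynomials in $(v,X_2,\dots,X_{p-1})$, and they are linearly independent by hypothesis. The determinant of their values at $k$ points is thus a nonzero polynomial. It follows that the smallest singular value of the $k\times k$ matrix $([\psi_{j,n}]_i)$ is bounded away from zero in probability. Since w.h.p. $w_i/|\eta_i|\ge c/B$ on the selected observations, the lemma follows. ∎

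Given $\mathcal D$, the vector $(T(\psi_{j,n}))_{j\le k}$ is a linear image of the errors. By (F1), for any functions $\psi_{j,n}$,

$$\text{its conditional density is at most }C(\det\Sigma)^{-1/2}, \tag{6}$$

where $C$ does not depend on $b$.

**Lemma 3** *Let $\varsigma(\mathbf T)$ be the smallest of the $\min(p,m+1)$ singular values of $\mathbf T$. Then*

$$\mathbf Ta=\theta_n+O_p(N^{-1/2}+h),\qquad 1/\varsigma(\mathbf T)=O_p(1).$$

*Proof* We have $T_k^Ta=\langle v^k\varepsilon\rangle-T(v^k(b_h-a))$ and $|b_h-a|\le Ch$. The first claim follows from C3 and Lemma 1. In particular, $\mathbf Ta$ tends in probability to a constant vector $\theta$ with first entry one.

The first $p-1$ columns of $\mathbf T$ have entries $T(v^ke_j)$, $j<p$. They are tight by Lemma 1. By Lemma 2 and (6), their joint conditional density is uniformly bounded on design events of probability arbitrarily close to one. Every subsequential limit law of these columns is therefore absolutely continuous.

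Under such a law, these columns together with $\theta$ almost surely have rank $\min(p,m+1)$. Since $e_1,\dots,e_{p-1},a$ is a basis, the second claim follows. ∎

The last lemma is uniform in the parameter. Fix $M$ and let

$$\mathcal B=\{\beta\in\mathcal P:\ |\beta|\le M,\ \inf_v|\beta_p(v)|\ge1/M\}.$$

For $\beta\in\mathcal B$ off the walls and $\delta\in\mathcal P$, define

$$\phi=\delta_p/\beta_p,\qquad \delta^\perp=\delta-\phi\beta,\qquad \rho=[\delta^\perp]/[\beta],\qquad \|\delta\|_\beta=H_\beta(\delta,\delta)^{1/2}=\|\phi+\rho\|. \tag{7}$$

The part $\phi\beta$ rescales $\beta$, while $\delta^\perp$ moves the pole.

**Lemma 4** *Let $\ell=A\log n/N$ with $A$ a sufficiently large constant. W.h.p., simultaneously for all such $\beta$ and $\delta$:*

*(i) for every $y\ge\ell$, the observations with $|[\beta]|\le y$ have total weight at most $Cy$, and $\langle|X|\,1(|[\beta]|>\ell)/|[\beta]|\rangle\le C\log^2n$;*

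*(ii) those with $|X|\le\sqrt p$ and $|[\delta]|\ge c|\delta|$ have total weight at least $c$;*

*(iii) those with $\rho\le-c|\delta^\perp|/\ell$ have total weight at least $c\ell$;*

*(iv) $|\delta|\le C\|\delta\|_\beta$, $\ |\delta^\perp|\le C\sqrt\ell\,\|\delta\|_\beta$, and $\langle|\rho|\rangle\le C\sqrt\ell\,(\log n)^2\|\delta\|_\beta$.*

*Proof* Integration over $x_p$ gives $P(|v|<1,|[\beta]|\le y)\le Chy$, so (F2) yields the first part of (i). By C2, $\max_i|X_i|\le C\log n$ w.h.p. Summing over dyadic ranges of $|[\beta]|$ yields the second part.

By compactness, a polynomial of bounded degree exceeds $c$ times its norm in absolute value on a subset of a fixed box of measure at least $c$. The set in (ii), restricted to $|v|\le1/2$, therefore has probability at least $ch$. Now apply (F2).

For (iii), we may assume $\delta^\perp\ne0$. The function $\beta_p\delta^\perp$ is a polynomial of degree at most $2m$ with last component zero. Hence $|[\delta^\perp]|\ge c|\delta^\perp|$ on a set of $(v,x_2,\dots,x_{p-1})$ of measure at least $c$ inside the box $|v|\le1/2$, $|x_j|\le1$.

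At each point of this set, require that $0<|[\beta]|\le\ell$ and that $[\beta]$ have the sign opposite to $[\delta^\perp]$. This confines $x_p$ to an interval of length at least $\ell/M$ in a bounded range. So the set in (iii), restricted to $|v|\le1/2$, has probability at least $ch\ell$, with $c$ independent of $A$ for large $n$. For large $A$, (F2) gives (iii).

The first bound in (iv) follows from (ii). It implies $\|\rho\|\le\|\delta\|_\beta+|\phi|\le C\|\delta\|_\beta$. By (iii), $\|\rho\|^2\ge c|\delta^\perp|^2/\ell$, which gives the second bound. Splitting at $|[\beta]|=\ell$ and using (i) and the Cauchy–Schwarz inequality,

$$\langle|\rho|\rangle\le C\sqrt\ell\,\|\rho\|+C|\delta^\perp|\log^2n.$$

This gives the third. ∎

### Proof of Theorem 1

Part (a) follows from Lemma 3, because $|\tilde b-a|\le|\mathbf Ta-\theta_n|/\varsigma(\mathbf T)$. We prove (b) in three steps.

*Step 1: enlarging the statistic.* For $0\le k\le m$, subtract from $z^k\gamma(u_0+z)$ its Taylor polynomial of degree $m$ in $z$. The remainders span a space of analytic germs of dimension $J\le m+1$.

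Gaussian elimination on the Taylor coefficients gives a basis $\chi_1,\dots,\chi_J$ whose leading terms $\mathbf g_lz^{k_l}$ are linearly independent. Here $\mathbf g_l\in\mathbb R^p$ and $k_l>m$. Then

$$\psi_{l,n}(v)=h^{-k_l}\chi_l(hv)\to\mathbf g_lv^{k_l}\quad\text{uniformly on }[-1,1].$$

Let $S=(\mathbf T,T(\psi_{1,n}),\dots,T(\psi_{J,n}))\in\mathbb R^{q+J}$. Each function $v^k\gamma(u_0+hv)$ lies in the span of $\mathcal P$ and the $\psi_{l,n}$. Hence there is a deterministic matrix $L_n$, not depending on $a$, such that

$$\mathbf Ta+L_nS=(\langle v^k\varepsilon\rangle)_{0\le k\le m}=\theta_n+O_p(N^{-1/2}). \tag{8}$$

*Step 2: bounding the density of $S$.* Let $\mathcal A$ be the set of $a$ with $a_p\ne0$ and $a\notin\operatorname{span}(\mathbf g_1,\dots,\mathbf g_J)$. Its complement is null because $J<p$. Fix $a\in\mathcal A$, and let $\Sigma_a$ be the matrix (5) for the $q+J$ functions that define $S$.

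Omit the $m+1$ functions $v^ke_p$. We claim that the rest satisfy the hypothesis of Lemma 2. Suppose a combination of their limits equals $s(v)a$, so that $s$ is a polynomial. Since $a\notin\operatorname{span}(\mathbf g_l)$, $s$ has no terms of degree above $m$, and the coefficients of the $\mathbf g_lv^{k_l}$ vanish. The last coordinate then gives $s=0$, so the combination is trivial.

By eigenvalue interlacing, all but $m+1$ eigenvalues of $\Sigma_a$ are bounded away from zero in probability. Moreover, all eigenvalues exceed $c/N$ w.h.p. To see this, keep only the observations with $|v|\le1/2$ and $|X|\le\sqrt p$, on which $w_i^2/\eta_i^2\ge c/N^2$. Then apply the law of large numbers and the linear independence of all $q+J$ limit polynomials. Thus

$$1/\det\Sigma_a=O_p(N^{m+1}). \tag{9}$$

*Step 3: a volume bound.* For an integer $B$, let $\mathcal G_{n,B}$ be the set of $(a,\mathcal D,S)$ for which

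$$\det\Sigma_a\ge\frac{1}{BN^{m+1}},\qquad |S|\le B,\qquad \varsigma(\mathbf T)\ge\frac1B,\qquad |\mathbf Ta+L_nS-\theta_n|\le\frac B{\sqrt N}.$$

By (8), (9) and Lemmas 1 and 3, each $a\in\mathcal A$ has a $B$ with $\liminf_nP_a(\mathcal G_{n,B})\ge1/2$.

Fix $\tau>0$ and a value of $(\mathcal D,S)$. This fixes $\hat a_n$. Consider the $a$ for which $(a,\mathcal D,S)\in\mathcal G_{n,B}$ and $|a-\hat a_n|\le\tau$. Their projections on the $(m+1)$-dimensional row space of $\mathbf T$ lie in a ball of radius $B^2N^{-1/2}$. Their projections on the kernel of $\mathbf T$ lie in a ball of radius $\tau$. So they form a set of volume at most $C_BN^{-(m+1)/2}\tau^{p-m-1}$.

On $\mathcal G_{n,B}$, (6) bounds the conditional density of $S$ by $C_BN^{(m+1)/2}$. The law of $\mathcal D$ does not depend on $a$. Integrating first over $a$, then over $|S|\le B$, and then over $\mathcal D$, we obtain

$$\int_{\mathcal A}P_a\big(\mathcal G_{n,B},\ |\hat a_n-a|\le\tau\big)\,da\le C_B'\,\tau^{p-m-1}. \tag{10}$$

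Let $\mathcal A_B$ be the set of $a\in\mathcal A$ at which $\hat a_n$ is consistent and $\liminf_nP_a(\mathcal G_{n,B})\ge1/2$. By Fatou's lemma and (10), its measure is at most $2C_B'\tau^{p-m-1}$ for every $\tau$. Since $p-m-1\ge1$, it is null. Taking the union over $B$ proves the first assertion.

Finally, suppose a score-based $\hat r_n$ is consistent for $a/a_p$ at $a$. Since $T_0=O_p(1)$ and $a^TT_0\to1$ in probability, the score-based estimator $\hat r_n/(\hat r_n^TT_0)$ is consistent at $a$. The assertion about ratios follows. ∎

### Proof of Theorem 2

Put $\kappa=1/(1+\sigma^2)$, $d=\beta^{(1)}-\kappa\beta^*$ and $\|\delta\|_*=\|[\delta]/\eta\|$. The normal equations of (3) give

$$\|Y[d]\|^2=\big\langle\varepsilon(1-\kappa\varepsilon)[d]/\eta\big\rangle+\kappa\big\langle Y[d]\cdot Y[b_h-\beta^*]\big\rangle. \tag{11}$$

By Lemma 1, the last term is at most $\|Y[d]\|\,O_p(N^{1/2}h^{m+1})$.

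Given $\mathcal D$, choose a basis $\delta_1,\dots,\delta_q$ of $\mathcal P$ that is orthonormal for $\|\cdot\|_*$. Set $\mathbf z_i=\sqrt{w_i}\,([\delta_j]_i/\eta_i)_{j\le q}$, so that $\sum\mathbf z_i\mathbf z_i^T=I$. The variables $\varepsilon_i(1-\kappa\varepsilon_i)$ have conditional mean zero and bounded variance. Therefore

$$E\Big(\Big|\sum_i\sqrt{w_i}\,\varepsilon_i(1-\kappa\varepsilon_i)\mathbf z_i\Big|^2\,\Big|\,\mathcal D\Big)\le Cq\max_iw_i,$$

and the first term on the right of (11) is at most $\|d\|_*\,O_p(N^{-1/2})$.

To compare the two norms, let $G=\sum\varepsilon_i^2\mathbf z_i\mathbf z_i^T$. We combine the Cauchy–Binet formula with convexity, as in Barthe (1998). The formula gives $\det G=\sum_I\pi_I\prod_{i\in I}\varepsilon_i^2$. Here $I$ ranges over sets of $q$ indices, and the numbers $\pi_I=\det\{(\mathbf z_i)_{i\in I}\}^2$ sum to one. Jensen's inequality and the density bound in C3 yield

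$$E\{(\det G)^{-1/4}\mid\mathcal D\}\le\sum_I\pi_I\prod_{i\in I}E(|\varepsilon_i|^{-1/2}\mid\mathcal D)\le C.$$

Since $\operatorname{tr}G=O_p(1)$, we get $1/\lambda_{\min}(G)=O_p(1)$, and so $\|d\|_*\le O_p(1)\|Y[d]\|$. Now (11) gives $\|d\|_*=O_p(\Delta_n)$. By Lemma 4(ii), $|d|\le C\|d\|_*$ w.h.p., which proves the first claim.

The polynomial $\omega=\beta_p^*d-d_p\beta^*$ has degree at most $2m$ and last component zero. Apply Lemma 2 to the functions $v^ke_j$ with $k\le2m$ and $j<p$, and use $w_i\le C/N$. This gives $|\omega|\le O_p(N^{-1/2})\|\omega\|_*$. Furthermore,

$$\|\omega\|_*\le C\|d\|_*+|d|\,\|\beta^*\|_*,\qquad \|\beta^*\|_*\le O_p(1)\|Y[\beta^*]\|\le O_p(1)\{\|\varepsilon\|+O_p(N^{1/2}h^{m+1})\}.$$

The assumption on $\alpha$ gives $\Delta_n\to0$, so $\|\beta^*\|_*=O_p(1)$ and $|\omega|=O_p(N^{-1/2}\Delta_n)$. The second claim follows from

$$R(\beta^{(1)})-R(\beta^*)=\omega/(\beta_p^*\beta_p^{(1)}).\qquad∎$$

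### Proof of Theorem 3

Write $\zeta=\zeta_n$, and note that $\sqrt\ell\log^2n\le\zeta$ for large $n$. Choose $M$ so that $\mathcal B$ contains a neighbourhood of the constant polynomials $\kappa a$, $\kappa_1\le\kappa\le1$. We work on the event where the conclusions of Lemma 4 hold and

$$\langle|Y||X|\rangle\le\log^2n,\qquad \max_{k\le m}\big|\langle(\varepsilon-1)v^k/\beta_p^*\rangle\big|\le\zeta,\qquad |\beta^{(1)}-\kappa_1\beta^*|\le\Delta_n\sqrt{\log n}.$$

Its probability tends to one. The rest of the argument is deterministic.

Suppose that

$$\beta\in\mathcal B,\qquad |R(\beta)-R(\beta^*)|\le\Delta_n\log n, \tag{12}$$

and define the scale function $s=\beta_p/\beta_p^*$. Then

$$\beta-sb_h=\beta_p\{R(\beta)-R(\beta^*)\}+s(\beta^*-b_h)$$

has norm at most $C\Delta_n\log n$. In the notation (7),

$$T(\delta)=\langle\varepsilon\phi s\rangle+\big\langle Y[\phi(\beta-sb_h)+\delta^\perp]\big\rangle,\qquad \phi s=\delta_p/\beta_p^*.$$

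Hence, for every $\delta\in\mathcal P$,

$$|T(\delta)-\langle\phi s\rangle|\le C\zeta|\delta|+|\delta^\perp|\log^2n. \tag{13}$$

*Part (a): one step.* Let $\beta=\beta^{(t)}$ be off the walls and satisfy (12). Suppose also that $|\beta-\kappa_t\beta^*|\le\tau$ for a small constant $\tau$. The constants $C$ below do not depend on $\tau$.

Put $\bar s=\langle s\rangle$ and $z=s/\bar s-1$. Then $|z|+|\bar s-\kappa_t|\le C\tau$, so we may assume $|\bar s-\kappa_t|\le\kappa_1/10$. In particular $\bar s\le1.1$. Let

$$d=\beta^{(t+1)}-(2-\bar s)\beta,\qquad D=\|d\|_\beta,$$

and let $\phi,\rho$ be given by (7) with $\delta=d$. By (4), $D^2=\bar s\langle\phi+\rho\rangle-T(d)$. From (13) and Lemma 4(iv),

$$D^2=-\bar s\langle\phi z\rangle+O(\zeta D),\qquad \|\phi\|^2\le D^2+2|\phi|\langle|\rho|\rangle\le(1+C\zeta)D^2. \tag{14}$$

In particular, $|\phi|\le CD\le C(\tau+\zeta)$ is small.

Since $\beta^{(t+1)}=(2-\bar s+\phi)\beta+d^\perp$, the next scale function is $s^+=s(2-\bar s+\phi)$. Therefore

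$$|\langle s^+\rangle-\bar s(2-\bar s)|\le CD,\qquad |R(\beta^{(t+1)})-R(\beta)|=|d^\perp/\beta_p^{(t+1)}|\le C\sqrt\ell\,D. \tag{15}$$

To control the nonconstant part of $s$, we use the scale-invariant potential

$$\Phi(s)=\log\langle s\rangle-\langle\log s\rangle=\langle z-\log(1+z)\rangle\ge0,$$

which has the form of the potential of Karmarkar (1984). Put $\varphi=\phi/(2-\bar s)$, and take $\tau$ so small that $|\varphi|\le0.1$. Then

$$\Phi(s^+)-\Phi(s)=\log\{1+\langle(1+z)\varphi\rangle\}-\langle\log(1+\varphi)\rangle\le\langle z\varphi\rangle+0.6\|\varphi\|^2.$$

We have $0<\bar s(2-\bar s)\le1$ and $0.6/(2-\bar s)^2\le0.6/0.81<3/4$. For large $n$, (14) therefore gives

$$\Phi(s^+)-\Phi(s)\le-\tfrac14D^2+C\zeta D\le-\tfrac18D^2+C\zeta^2. \tag{16}$$

*Part (a): induction.* The hypotheses of the one-step argument hold at $t=1$, and $\Phi(s_1)\le C\zeta^2$. Suppose they hold at steps $1,\dots,t$, where $t<t_n$. Summing (16) and applying the Cauchy–Schwarz inequality,

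$$\Phi(s_{t+1})+\tfrac18\sum_{j\le t}D_j^2\le Ct\zeta^2,\qquad \sum_{j\le t}D_j\le Ct\zeta. \tag{17}$$

The formula for $s^+$ shows that $|z_{t+1}|\le1/2$, so $\|z_{t+1}\|^2\le C\Phi(s_{t+1})$. The function $z_{t+1}\beta_p^*$ is a polynomial of degree at most $m$. Lemma 4(ii), applied to $z_{t+1}\beta_p^*e_1$, gives

$$|z_{t+1}|\le C\|z_{t+1}\|\le C\sqrt t\,\zeta.$$

Since $\kappa_{j+1}=\kappa_j(2-\kappa_j)$, (15) implies

$$|\bar s_{j+1}-\kappa_{j+1}|\le\{2(1-\kappa_j)+0.1\}\,|\bar s_j-\kappa_j|+CD_j.$$

The factor in braces is at most $2.1$, and it exceeds one for only a bounded number of $j$. Hence $|\bar s_{t+1}-\kappa_{t+1}|\le Ct\zeta$.

By (15) and (17),

$$|R(\beta^{(t+1)})-R(\beta^{(1)})|\le Ct\zeta\sqrt\ell=o(\Delta_n\sqrt{\log n}).$$

So the ratio bound in (12) holds at step $t+1$. Combining it with the bounds on $z_{t+1}$ and $\bar s_{t+1}$, we get $|\beta^{(t+1)}-\kappa_{t+1}\beta^*|\le Ct\zeta$. This is less than $\tau$ for large $n$, which completes the induction and proves (a).

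*Part (b).* Take $\beta=\beta^{(1)}/\kappa_1$. It lies in the same chamber as $\beta^{(1)}$, satisfies (12), and has $|s-1|\le\zeta$. Let $\beta+d$ be in this chamber with $|d|\le1$, and put $r=[d]/[\beta]=\phi+\rho$.

Every $r_i$ exceeds $-1$, so Lemma 4(iii) forces $|d^\perp|\le C\ell$. By (13),

$$T(d)=\langle\phi\rangle+O(\zeta|d|+\ell\log^2n).$$

The derivative of $Q$ at $\beta+d$ in the direction $d$ is $\langle r/(1+r)\rangle-T(d)$. Let $F=\{i:|[\beta]_i|>\ell\}$. Since $r/(1+r)\le1$, the indices outside $F$ contribute at most $C\ell$ to the first term. On $F$, write

$$\frac r{1+r}=r-\frac{[d]^2}{[\beta][\beta+d]},$$

where the denominator on the right is positive.

By Lemma 4(i), $\langle r1_F\rangle=\langle\phi\rangle+O(\ell\log^2n)$. By Lemma 4(i) and (ii), the weighted sum of the last fraction over $F$ is at least $c|d|^2$. The derivative is thus at most

$$-c|d|^2+C\zeta|d|+C\zeta^2.$$

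This is negative when $|d|=C_1\zeta$, for a large constant $C_1$.

On the part of the chamber with $|d|\le C_1\zeta$, the function $Q$ attains its maximum, because it tends to $-\infty$ at the walls. The maximizer cannot have $|d|=C_1\zeta$, so it is a root $\hat\beta$. Finally, $|R(\hat\beta)-R(\beta)|=|d^\perp/\hat\beta_p|\le C\ell$. ∎

### Proof of Corollary 1

(a) By Proposition 1 and Theorem 2, Theorem 3 applies with $\kappa_1=1/(1+\sigma^2)$. Consistency follows because $\kappa_t\to1$. For $t=\lceil2\log_2\log n\rceil$, the quantity $1-\kappa_t$ tends to zero faster than every power of $1/n$. The rates follow from Theorems 2 and 3 and the identity $N^{-1/2}\Delta_n=N^{-1}+h^{m+1}$.

(b) Necessity is Theorem 1(b). If $p\le m+1$, regard $\tilde b$ as a constant polynomial, and move it by at most $1/n$ if it lies on a wall. Select the root in its chamber, or any root if that chamber has none. This rule is score-based. It is consistent by Theorem 3(b) with $\kappa_1=1$ and $\Delta_n=N^{-1/2}+h$. ∎
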